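# Nonexpansive Mappings Whose Orbits All Converge to Compact Sets Need Not Have Fixed Points

Claude

*Autonomous unpublished manuscript*

We construct a nonexpansive self-mapping of a bounded, closed, and convex subset of $C[0,1]$ which has neither fixed nor periodic points, although each of its orbits converges to a compact set. The construction rests on the fact, proved here, that every infinite compact metrizable group acts continuously, isometrically, and without a common fixed point on some nonexpansive retract of such a set. In the other direction, a nonexpansive self-mapping of a bounded, closed, and convex set does have a fixed point if its orbits converge to compact sets which are uniformly totally bounded, or if convergence to compact sets survives one nonsummable sequence of error bounds.

## 1. Introduction

Compactness of orbits is a standard hypothesis in the asymptotic theory of nonexpansive mappings. It gives the limit sets the structure of compact abelian groups [1, 2], and it is robust. Pustylnik, Reich, and Zaslavski [3, Theorem 2.1] proved that if each orbit of a nonexpansive self-mapping of a complete metric space converges to a compact set, which may depend on the orbit, then so does each inexact orbit with summable errors. Their theorem extends a result of [4] about convergence to fixed points, but fixed points have disappeared from its conclusion. A rotation of a circle shows that this is unavoidable in metric spaces. We ask whether it is also unavoidable for a self-mapping $T$ of a bounded, closed, and convex subset $X$ of a Banach space. If every orbit of $T$ converges to a compact set, must $T$ have a fixed point?

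Many results suggest that it must. The answer is affirmative if a single compact set serves all the orbits, by theorems of Göhde [5] and of Belluce and Kirk [6]. It is affirmative if the norm is strictly convex (see Bartoszek [7]), if $X$ is weakly compact (by the minimal set argument of DeMarr [8]), if a power of $T$ is the identity [9], and if $T$ is averaged [10]. The closest general result is due to Basso [11, Theorem 1.1]. It concerns a complete metric space with a conical geodesic bicombing having symmetric midpoints. There, a semigroup of isometries which map a nonempty compact set onto itself has a fixed point, provided that the isometries respect the bicombing. We have found no answer to the general question in the literature.

We show that the answer is negative. In our example, every orbit lands after one step on a simple closed curve and fills it densely, while its mean distance from any point of $X$ is almost the diameter of $X$. The example comes from a result about groups: among compact metrizable groups, only the finite ones always fix a point when acting continuously and isometrically on a nonexpansive retract of a closed convex set.

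The idea of adjoining formal barycenters and defining distances recursively is taken from Basso, Krifka, and Soultanis [12], who adjoin midpoints in this way to obtain a finite set with a noncompact convex hull. Our difficulty is that each adjoined point must have a compact orbit, while no orbit may become small. We overcome it by squeezing the metric between a lower and an upper estimate, and by controlling the loss at each step with the usual variance bound for bounded submartingales.

Section 2 contains sufficient conditions for the existence of a fixed point (Theorems 2.1 and 2.2), which show what a counterexample has to avoid. Section 3 is devoted to compact groups (Theorem 3.1). In Section 4 we obtain the mapping (Theorem 4.1) and a counterpart in continuous time (Corollary 4.2).

## 2. Existence of fixed points

Let $X$ be a nonempty, closed, and convex subset of a real Banach space, and let $T:X\to X$ be nonexpansive:

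$$\|Tx-Tz\|\le\|x-z\|\quad\forall x,z\in X.\tag{2.1}$$

A sequence $\{x_n\}\subset X$ *converges to a compact set* if $\operatorname{dist}(x_n,E)\to0$ for some nonempty compact $E\subset X$. This happens exactly when the sequence is relatively compact. All balls below are closed.

**Theorem 2.1.** *Assume that to each $x\in X$ there corresponds a nonempty compact set $E(x)\subset X$ with*

$$\lim_{n\to\infty}\operatorname{dist}(T^nx,E(x))=0.\tag{2.2}$$

*Then either of the following conditions implies that $T$ has a fixed point.*

*(a) For each $r>0$, there is an integer $N(r)$ such that every $E(x)$ can be covered by $N(r)$ balls of radius $r$.*

*(b) There is $q\in(0,1)$ such that every nonempty compact $S\subset X$ lies in a ball of radius $q\operatorname{diam}S$ with center in $X$.*

*Proof.* The closure of $\{T^n:n\ge1\}$ in the topology of pointwise convergence is a compact commutative topological semigroup of nonexpansive mappings. It therefore contains an idempotent $P$. The set $R=P(X)$ is closed and $T$-invariant. For $x,z\in R$ we have $\|x-z\|=\|Px-Pz\|\le\|Tx-Tz\|$, so $T$ is isometric on $R$.

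For $x\in R$, let $O(x)$ be the closure of $\{T^nx:n\ge0\}$, and put
$$\Delta(x)=\operatorname{diam}O(x)=\sup_n\|x-T^nx\|.$$
Since $x=Px\in T(O(x))$, we have $T(O(x))=O(x)$. Hence $T(R)=R$ and $O(x)\subset E(x)$.

Let $y=P(\sum t_ix_i)$, where $\sum t_ix_i$ is a convex combination of points of $R$. Every $w\in R$ has the form $T^nw'$ with $w'=Pw'$. Consequently,

$$\|T^ny-w\|\le\sum_it_i\|T^nx_i-w\|\quad\forall w\in R,\ n\ge0.\tag{2.3}$$

Two applications of (2.3) give

$$\|y-T^ny\|\le\sum_{i,j}t_it_j\|x_i-T^nx_j\|.\tag{2.4}$$

Now let $x\in R$ and $\Delta=\Delta(x)$. We may suppose that $\Delta>0$ at every step below, since otherwise we have reached a fixed point.

In case (a), we may take $N(\cdot)$ nonincreasing. Put $N=N(\Delta/4)$, choose a $\Delta/2$-net $x_1,\dots,x_N$ in $O(x)$, and let $t_i=1/N$. By (2.4),
$$\Delta(y)\le\Big(1-\frac1{2N}\Big)\Delta.$$
Iterating the passage from $x$ to $y$, we get points $x^{(k)}\in R$ with $\Delta(x^{(k)})\to0$. By (2.3), a ball centered in $R$ which contains $O(x^{(k)})$ also contains $O(x^{(k+1)})$. Thus $\|x^{(k)}-x^{(j)}\|\le\Delta(x^{(j)})$ for $k\ge j$. The sequence converges, and its limit is a fixed point.

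In case (b), choose $z\in X$ within distance $q\Delta$ of every point of $O(x)$. Replacing $z$ by $Pz$, we may assume that $z\in R$. Each $T^nz$ has the same property, so $\|z-T^nz\|\le2q\Delta$. For $y=P(qx+(1-q)z)$, we have $\|y-x\|\le\Delta$ and, by (2.4),
$$\Delta(y)\le\big(q^2+2q^2(1-q)+2q(1-q)^2\big)\Delta=\big(1-(1-q)^2\big)\Delta.$$
Iteration again yields a sequence which converges to a fixed point. $\square$

Condition (b) is a version of uniform normal structure for compact sets. It holds with $q=1/2$ if $X$ is $c_0$, $C[0,1]$, or a ball in one of these spaces: take $(\sup S+\inf S)/2$ as the center.

In [3, Proposition 3.1 and Theorem 4.1], the summability of errors is shown to be necessary for two particular mappings. On bounded convex sets, it is in fact necessary for every nonexpansive mapping whose iterates do not converge uniformly to one compact set.

**Theorem 2.2.** *Let $X$ be bounded, let $x_0\in X$, and let $\{\gamma_n\}_{n=0}^\infty\subset[0,\infty)$ satisfy $\sum\gamma_n=\infty$. Assume that every sequence in $X$ which starts at $x_0$ and satisfies*

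$$\|x_{n+1}-Tx_n\|\le\gamma_n,\quad n=0,1,\dots,\tag{2.5}$$

*converges to a compact set. Then there is a nonempty compact $F\subset X$ with*

$$\lim_{n\to\infty}\sup_{x\in X}\operatorname{dist}(T^nx,F)=0.\tag{2.6}$$

*Moreover, $T$ has a fixed point, and every inexact orbit whose errors tend to zero converges to $F$.*

*Proof.* Suppose that $x_0,\dots,x_k$ satisfy (2.5), and choose $m>k$ with $\sum_{i=k}^{m-1}\gamma_i\ge\operatorname{diam}X$. Given $z\in X$ and $k\le i<m$, define $x_{i+1}$ by moving from $Tx_i$ a distance $\gamma_i$ toward $T^{i+1-k}z$, stopping if that point is reached. Then
$$\|x_{i+1}-T^{i+1-k}z\|\le\max\{\|x_i-T^{i-k}z\|-\gamma_i,0\},$$
so $x_m=T^{m-k}z$. Thus $x_m$ can be any prescribed point of $T^{m-k}(X)$.

Suppose that for some $r>0$, none of the sets $T^n(X)$ can be covered by finitely many balls of radius $r$. Repeating the above procedure, we get a sequence which satisfies (2.5) and has an $r$-separated subsequence, contrary to our assumption. Hence the measures of noncompactness of the decreasing sets $\overline{T^n(X)}$ tend to zero. By Kuratowski's theorem, their intersection $F$ is nonempty and compact, and (2.6) holds.

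Banach's theorem, applied to $x\mapsto(1-1/j)Tx+x_0/j$, provides points $z_j$ with $\|z_j-Tz_j\|\to0$. Since
$$\operatorname{dist}(z_j,F)\le n\|z_j-Tz_j\|+\operatorname{dist}(T^nz_j,F)\quad\forall n,$$
the sequence $\{z_j\}$ converges to $F$. Any of its cluster points is a fixed point. Finally, if $\|x_{i+1}-Tx_i\|\to0$, then $\|x_{i+n}-T^nx_i\|\to0$ for each fixed $n$, and (2.6) gives $\operatorname{dist}(x_i,F)\to0$. $\square$

## 3. First example of nonexistence of fixed points: compact groups

Throughout this section, $G$ is an infinite compact metrizable group with identity $e$ and Haar probability measure $\lambda$.

**Theorem 3.1.** *Let $\epsilon\in(0,1)$. There exist a nonempty closed convex set $X\subset C[0,1]$ of diameter at most $1$, a nonexpansive retraction $P$ of $X$ onto a subset $R$, and a continuous action of $G$ on $R$ by isometries, such that*

$$\int_G\|x-gz\|\,d\lambda(g)\ge1-\epsilon\quad\forall x\in X,\ z\in R.\tag{3.1}$$

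*In particular, no point of $R$ is fixed by all of $G$.*

The proof requires some terminology and three lemmas. Fix a compatible bi-invariant metric $\kappa$ on $G$. The number

$$m(r)=\lambda\{g\in G:\kappa(a,gb)\le r\},\quad r>0,\tag{3.2}$$

is positive and independent of $a,b\in G$. Since $G$ is infinite, $\lambda$ has no atoms, so $m(r)\to0$ as $r\to0$.

For a set $S$, let $\mathcal P(S)$ denote the finitely supported probability measures on $S$ with rational weights. We write $\langle x\rangle$ for the unit mass at $x$ and $\mu(f)$ for $\int f\,d\mu$. If $\delta$ is a pseudometric on $S$, let $W_\delta(\mu,\nu)$ be the minimum of $\int\delta\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. This is a pseudometric, jointly convex in $(\mu,\nu)$ and increasing in $\delta$. A real function $f$ is *$\delta$-nonexpansive* if $|f(x)-f(z)|\le\delta(x,z)$ for all $x,z$. The Kantorovich–Rubinstein theorem [13] states that

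$$W_\delta(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|:f\text{ is $\delta$-nonexpansive}\}.\tag{3.3}$$

**Formal barycenters.** Put
$$A_0=G,\qquad A_{n+1}=A_0\sqcup\{[g,\mu]:g\in G,\ \mu\in\mathcal P(A_n)\},\qquad A=\bigcup_nA_n.$$
The formal symbols $[g,\mu]$ are called *nodes*. The height $\operatorname{ht}x$ is the least $n$ with $x\in A_n$. The group acts on $A_0$ by left multiplication, and on nodes by $h[g,\mu]=[hg,h\mu]$, where $h\mu$ is the image measure. In the end, $[e,\mu]$ will be the image under $P$ of the convex combination described by $\mu$.

Call $f:A\to\mathbb R$ *convex* if $f([g,\mu])\le\mu(f)$ for every node. Call a function on $A\times A$ *biconvex* if it is convex in each variable. Each $F:A\to\mathbb R$ has a largest convex minorant $u$, given recursively by

$$u=F\ \text{on }A_0,\qquad u([g,\mu])=\min\{F([g,\mu]),\,\mu(u)\}.\tag{3.4}$$

Likewise, each $Q:A\times A\to\mathbb R$ has a largest biconvex minorant $D$. For $x=[g,\mu]$ and $w=[l,\tau]$, it is given by

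$$D(x,w)=\min\{Q(x,w),\ \mu(D(\cdot,w)),\ \tau(D(x,\cdot))\}.\tag{3.5}$$

If $x\in A_0$, the second entry is omitted, and if $w\in A_0$, the third is omitted. Both assertions follow by induction on heights. If $Q$ is symmetric and $G$-invariant, then so is $D$.

**Stages.** A $G$-invariant pseudometric $\delta\le1$ on $A$ is *$K$-admissible*, where $K>0$, if

- (A1) $\delta(a,b)\le K\kappa(a,b)$ for all $a,b\in A_0$;
- (A2) $\delta([g,\mu],[h,\nu])\le K\kappa(g,h)+W_\delta(\mu,\nu)$ for all nodes;
- (A3) $\delta([g,\langle z\rangle],z)=0$ for all $g\in G$ and $z\in A$.

Such a pseudometric is biconvex, because
$$\delta([g,\mu],z)=\delta([g,\mu],[g,\langle z\rangle])\le W_\delta(\mu,\langle z\rangle)=\mu(\delta(\cdot,z)).$$
By (A1), (A2), and induction,

$$\delta(gx,hx)\le K(1+\operatorname{ht}x)\,\kappa(g,h).\tag{3.6}$$

Given such a $\delta$ and a $G$-invariant set $Y$ with $A_0\subset Y\subset A$, put

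$$Q(x,z)=\min\Big\{1,\ \inf_{a\in Y}\big(\delta(x,a)+\delta(a,z)\big)\Big\}.\tag{3.7}$$

The largest biconvex minorant $D$ of $Q$ will be called the *upper kernel* of $(\delta,Y)$. Since $\delta$ is biconvex and $\delta\le Q$, with equality on $A\times Y$, we have

$$\delta\le D\le1,\qquad D=\delta\ \text{on }A\times Y.\tag{3.8}$$

Note that $D(x,x)$ may be positive. We call $(\delta,Y)$ a *stage* if $\delta$ is $K$-admissible for some $K$ and

$$|D(x,w)-D(z,w)|\le\delta(x,z)\quad\forall x,z,w\in A.\tag{3.9}$$

The *value* of a stage is

$$V(\delta,Y)=\inf_{x,z\in A}\int_GD(x,gz)\,d\lambda(g).\tag{3.10}$$

The integrand is continuous by (3.6) and (3.9). One should think of $Y$ as the set of points whose distances have already been settled. We will enlarge it one orbit at a time, keeping the value close to $1$.

**Lemma 3.2.** *There are stages of the form $(\delta,A_0)$ with values arbitrarily close to $1$.*

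*Proof.* Let $K>0$ and $\rho=\min\{1,K\kappa\}$. Define $M_x\in\mathcal P(G)$ by $M_a=\langle a\rangle$ for $a\in A_0$ and $M_{[g,\mu]}=\int M_w\,d\mu(w)$. By the joint convexity of $W_\rho$, the pseudometric $\delta(x,z)=W_\rho(M_x,M_z)$ is $K$-admissible.

The function $I(x,z)=\iint\rho\,dM_x\,dM_z$ is biconvex and does not exceed $Q$. Hence $I\le D$. Conversely, biconvexity and (3.8) give $D(x,z)\le\iint D\,dM_x\,dM_z=I(x,z)$. Thus $D=I$.

Since $\int\rho(\cdot,b)\,dM_w(b)$ is $\rho$-nonexpansive, (3.9) follows from (3.3). By (3.2), the value is at least $1-m(1/K)$, which tends to $1$ as $K\to\infty$. $\square$

We now describe the inductive step. Let $(\delta,Y)$ be a stage, with $K$, $Q$, and $D$ as above, and let $\sigma\in\mathcal P(Y)$. Put
$$y_k=[k,k\sigma]\quad(k\in G),\qquad Y'=Y\cup\{y_k:k\in G\}.$$
Fix a number $L\ge K$. Define $F_k=D(\cdot,y_k)$ on $A_0$, and

$$F_k(x)=\min\{D(x,y_k),\ L\kappa(g,k)+W_\delta(\mu,k\sigma)\}\quad\text{for }x=[g,\mu].\tag{3.11}$$

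Let $u_k$ be the largest convex minorant of $F_k$. By (A2) and (3.8), the convex function $\delta(\cdot,y_k)$ does not exceed $F_k$. Therefore

$$\delta(\cdot,y_k)\le u_k\le D(\cdot,y_k),\qquad u_k(y_k)=0,\qquad u_{hk}(hx)=u_k(x).\tag{3.12}$$

Let $D'$ be the largest biconvex minorant of

$$Q'(x,z)=\min\Big\{Q(x,z),\ \inf_{k\in G}\big(u_k(x)+u_k(z)\big)\Big\}.\tag{3.13}$$

By (3.12), $\delta\le Q'\le Q$, and so $\delta\le D'\le D$. Let $\mathcal F$ consist of all the functions $\delta(\cdot,w)$, $D'(\cdot,w)$, and $u_k$, where $w\in A$ and $k\in G$. Put

$$\delta'(x,z)=\sup_{f\in\mathcal F}|f(x)-f(z)|.\tag{3.14}$$

This is a $G$-invariant pseudometric, and $\delta\le\delta'\le1$.

**Lemma 3.3.** *The pair $(\delta',Y')$ is a stage with upper kernel $D'$, and $\delta'=\delta$ on $A\times Y$.*

*Proof.* Every $f\in\mathcal F$ satisfies $\delta(\cdot,w)\le f\le D(\cdot,w)$ for some $w\in A$. Both bounds are $\delta$-nonexpansive, and by (3.8) they coincide at each $a\in Y$. It follows that $|f(x)-f(a)|\le\delta(x,a)$ for all $x\in A$ and $a\in Y$. Thus

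$$\delta'=\delta\quad\text{on }A\times Y.\tag{3.15}$$

We claim that $\delta'$ is $L$-admissible. Property (A1) follows from (3.15).

To prove (A2), let $x=[g,\mu]$, $z=[h,\nu]$, and $r=L\kappa(g,h)+W_{\delta'}(\mu,\nu)$. Then $\delta(x,z)\le r$, and (3.3) gives

$$|\mu(f)-\nu(f)|\le r\quad\forall f\in\mathcal F.\tag{3.16}$$

By (3.9), (3.11), and the triangle inequalities for $\kappa$ and $W_\delta$, we have $|F_k(x)-F_k(z)|\le r$. Together with (3.4) and (3.16), this yields $|u_k(x)-u_k(z)|\le r$. Hence $|Q'(x,w)-Q'(z,w)|\le r$ for all $w$.

We deduce that $|D'(x,w)-D'(z,w)|\le r$ by induction on $\operatorname{ht}w$. Compare the recursions (3.5) for these two numbers. The first entries differ by at most $r$, as just shown. So do the second entries, by (3.16), and the third entries, if present, by the inductive hypothesis. Therefore $\delta'(x,z)\le r$, which is (A2).

To prove (A3), let $x=[g,\langle z\rangle]$. Since $\delta(x,z)=0$, we have $D(x,y_k)=D(z,y_k)$. Since $k\sigma$ is supported in $Y$,
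$$W_\delta(\langle z\rangle,k\sigma)=(k\sigma)(D(z,\cdot))\ge D(z,y_k).$$
Thus $F_k(x)=D(z,y_k)\ge u_k(z)$, and (3.4) gives $u_k(x)=u_k(z)$. It follows that $Q'(x,\cdot)=Q'(z,\cdot)$.

We again use induction on $\operatorname{ht}w$ to show that $D'(x,w)=D'(z,w)$. In the recursion for $D'(x,w)$, the first two entries are $Q'(z,w)$ and $D'(z,w)$. If $w=[l,\tau]$, the third is $\tau(D'(z,\cdot))$ by the inductive hypothesis. The least of these entries is $D'(z,w)$. Hence $\delta'(x,z)=0$, and the claim is proved. In particular, $\delta'$ is biconvex.

It remains to identify the upper kernel. By (3.15) and the triangle inequality, $\delta'\le Q$, and so $\delta'\le D$. By (A2) for $\delta'$ and (3.15),
$$\delta'([g,\mu],y_k)\le L\kappa(g,k)+W_{\delta'}(\mu,k\sigma)=L\kappa(g,k)+W_\delta(\mu,k\sigma).$$
Thus $\delta'(\cdot,y_k)$ is a convex minorant of $F_k$, and $\delta'(\cdot,y_k)\le u_k$. The reverse inequality holds because $u_k\in\mathcal F$ and $u_k(y_k)=0$. Consequently, the function (3.7) associated with $(\delta',Y')$ is $Q'$, and the upper kernel is $D'$. Condition (3.9) for $D'$ and $\delta'$ follows from (3.14). $\square$

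The next lemma is the heart of the proof.

**Lemma 3.4.** *Let $\theta>0$. If $L$ is sufficiently large, then $V(\delta',Y')\ge V(\delta,Y)-5\theta$.*

*Proof.* Let $S$ be the support of $\sigma$. By (3.6), there is $\eta>0$ such that

$$\delta(ka,la)\le\theta\quad\text{whenever }a\in S\text{ and }\kappa(k,l)\le\eta.\tag{3.17}$$

Put $N=|S|/m(\eta)$, a number independent of $L$. The functions $f_{l,a}=\delta(\cdot,la)$ are convex and take values in $[0,1]$. For a node $x=[g,\mu]$, define

$$s(x)=\frac1{m(\eta)}\int_G\sum_{a\in S}\operatorname{Var}_\mu(f_{l,a})\,d\lambda(l),\tag{3.18}$$

where $\operatorname{Var}_\mu(f)=\mu(f^2)-\mu(f)^2$. Define finitely supported nonnegative measures $v_x$ on $G$ by

$$v_x=0\quad(x\in A_0),\qquad v_x=s(x)\langle g\rangle+\int v_w\,d\mu(w)\quad(x=[g,\mu]).\tag{3.19}$$

The function $s$ is $G$-invariant, so $v_{hx}=hv_x$.

We first show that, regardless of the height of $x$,

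$$v_x(G)\le N.\tag{3.20}$$

Put
$$H(x)=\frac1{m(\eta)}\int_G\sum_{a\in S}\big(1-f_{l,a}(x)^2\big)\,d\lambda(l)\in[0,N].$$
For $x=[g,\mu]$ and $f=f_{l,a}$, we have $0\le f(x)\le\mu(f)$. Therefore
$$\operatorname{Var}_\mu(f)+\mu(1-f^2)=1-\mu(f)^2\le1-f(x)^2.$$
Thus $s(x)+\mu(H)\le H(x)$. Induction gives $v_x(G)\le H(x)$, which proves (3.20).

Next we show that for every node $x=[g,\mu]$ and every $k\in G$,

$$W_\delta(\mu,k\sigma)\ge D(x,y_k)-3\theta-\theta^{-1}s(x).\tag{3.21}$$

By (3.18), there is $l$ with $\kappa(k,l)\le\eta$ and $\sum_{a\in S}\operatorname{Var}_\mu(f_{l,a})\le s(x)$. If $\pi$ is any coupling of $\mu$ and $\sigma$, then
$$\int|f_{l,a}(w)-\mu(f_{l,a})|^2\,d\pi(w,a)\le\sum_{b\in S}\operatorname{Var}_\mu(f_{l,b})\le s(x).$$
Using (3.17), the Cauchy–Schwarz inequality, and the convexity of $f_{l,a}$, we obtain
$$\begin{aligned}\int\delta(w,ka)\,d\pi(w,a)&\ge\int f_{l,a}(w)\,d\pi(w,a)-\theta\\&\ge\int\mu(f_{l,a})\,d\sigma(a)-\sqrt{s(x)}-\theta\\&\ge\int\delta(x,ka)\,d\sigma(a)-\sqrt{s(x)}-2\theta.\end{aligned}$$
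By (3.8), the last integral equals $(k\sigma)(D(x,\cdot))$, which is at least $D(x,y_k)$. Since $\sqrt s\le\theta+s/\theta$, inequality (3.21) follows.

Now put $p_k(x)=\theta^{-1}v_x\{h:\kappa(h,k)\le1/L\}$. By (3.19), $-p_k$ is convex, and hence so is $D(\cdot,y_k)-3\theta-p_k$. This function is a minorant of $F_k$. To see this, we need only compare it with the second entry in (3.11) at a node $x=[g,\mu]$. If $\kappa(g,k)>1/L$, that entry exceeds $1$. Otherwise $p_k(x)\ge\theta^{-1}s(x)$, and (3.21) applies. We conclude that

$$u_k\ge D(\cdot,y_k)-3\theta-p_k.\tag{3.22}$$

For all $x,z\in A$, it follows from (3.12), (3.22), and (3.9) that
$$u_k(x)+u_k(z)\ge\delta(x,y_k)+D(y_k,z)-3\theta-p_k(z)\ge D(x,z)-3\theta-p_k(z).$$
The same holds with $x$ and $z$ interchanged. Put
$$B(x,z)=(v_x\otimes v_z)\{(h,h'):\kappa(h,h')\le2/L\}.$$
For every $k$, we have $p_k(x)p_k(z)\le\theta^{-2}B(x,z)$, and therefore
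$$\min\{p_k(x),p_k(z)\}\le\sqrt{p_k(x)p_k(z)}\le\theta+\theta^{-3}B(x,z).$$
Since also $D\le Q$, we have shown that $D-4\theta-\theta^{-3}B\le Q'$. By (3.19), $-B$ is biconvex. Hence

$$D'\ge D-4\theta-\theta^{-3}B.\tag{3.23}$$

Finally, the identity $v_{gz}=gv_z$, together with (3.2) and (3.20), gives
$$\int_GB(x,gz)\,d\lambda(g)=v_x(G)\,v_z(G)\,m(2/L)\le N^2m(2/L).$$
By (3.23), the value decreases by at most $4\theta+\theta^{-3}N^2m(2/L)$. This is at most $5\theta$ for large $L$. $\square$

*Proof of Theorem 3.1.* Let $\Gamma$ be a countable dense subgroup of $G$. Let $A^\Gamma\subset A$ be the set built in the same way as $A$, with $\Gamma$ in place of $G$. It is countable and $\Gamma$-invariant. Each node is built from finitely many others, so we can list the nodes of $A^\Gamma$ as $x_n=[g_n,\mu_n]$, $n\ge1$, with $\mu_n$ supported in $A_0\cup\{x_1,\dots,x_{n-1}\}$. Put
$$Y_0=A_0,\qquad Y_n=Y_{n-1}\cup Gx_n,\qquad Y=\bigcup_nY_n=GA^\Gamma.$$

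By Lemma 3.2, there is a stage $(\delta_0,Y_0)$ of value at least $1-\epsilon/2$. Apply Lemmas 3.3 and 3.4 successively, with $\sigma=g_n^{-1}\mu_n\in\mathcal P(Y_{n-1})$ and $5\theta=2^{-n-1}\epsilon$. We obtain stages $(\delta_n,Y_n)$, each of value at least $1-\epsilon$, such that $\delta_{n-1}\le\delta_n$, with equality on $A\times Y_{n-1}$.

The limit $d=\lim\delta_n$ is a $G$-invariant pseudometric, $d\le1$, and $d=\delta_n$ on $A\times Y_n$. Properties (A2) and (A3) give

$$d([e,\mu],[e,\nu])\le W_d(\mu,\nu),\qquad d([e,\langle z\rangle],z)=0.\tag{3.24}$$

If $x,z\in Y_n$, then $g\mapsto gz$ is $d$-continuous by (3.6). Moreover, by (3.8), $d(x,gz)$ is the value at $(x,gz)$ of the upper kernel of $(\delta_n,Y_n)$. Thus

$$\int_Gd(x,gz)\,d\lambda(g)\ge1-\epsilon\quad\forall x,z\in Y.\tag{3.25}$$

Let $R$ be the completion of the metric space obtained from $(Y,d)$ by identifying points at distance zero. The action of $G$ extends to an isometric action on $R$. Its orbit maps are uniform limits of continuous maps, so the action is continuous. Since $\Gamma$ is dense in $G$, the image of $A^\Gamma$ is dense in $R$. In particular, $R$ is separable.

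Let $\Lambda$ be the set of all $d$-nonexpansive functions $f:R\to[0,1]$. Embed $R$ isometrically in $\ell^\infty(\Lambda)$ by $z\mapsto(f(z))_{f\in\Lambda}$, and let $X$ be its closed convex hull. Then $\operatorname{diam}X\le1$. For $\mu\in\mathcal P(A^\Gamma)$, let $J\mu\in X$ be the corresponding convex combination. These points are dense in $X$. Since $d\le1$, every $d$-nonexpansive function on $R$ differs from a member of $\Lambda$ by a constant. Hence (3.3) gives

$$\|J\mu-J\nu\|=W_d(\mu,\nu),\qquad\|J\mu-w\|=\mu(d(\cdot,w))\quad(w\in R).\tag{3.26}$$

Let $P(J\mu)$ be the point of $R$ represented by $[e,\mu]\in A^\Gamma$. By (3.24) and (3.26), $P$ is well defined and nonexpansive, so it extends to a nonexpansive mapping of $X$ into $R$. By (3.24), $P$ fixes a dense subset of $R$. It is therefore a retraction onto $R$.

Inequality (3.1) for $x=J\mu$ and $z\in Y$ follows from (3.25) and (3.26). It extends to all $x\in X$ and $z\in R$ by density. Finally, the closed linear span of $X$ is separable, so by the Banach–Mazur theorem it is linearly isometric to a subspace of $C[0,1]$. $\square$

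Theorem 3.1 fails for every finite group, by a familiar argument. If a finite group $G$ acts isometrically on a nonexpansive retract $R=P(X)$, consider the mapping $x\mapsto P(|G|^{-1}\sum_ggx)$ of $R$. It moves $x$ by at most $\operatorname{diam}Gx$ and, as in (2.4), multiplies the diameter of the orbit by at most $1-1/|G|$. Its iterates therefore converge to a point fixed by $G$.

Note also that $(x,z,t)\mapsto P((1-t)x+tz)$ is a conical geodesic bicombing on $R$ with symmetric midpoints. Thus the equivariance assumption in [11, Theorem 1.1] cannot be dropped, even for a continuous action of the circle. By the same theorem, no such bicombing on our space $R$ is $G$-equivariant.

## 4. Second example of nonexistence of fixed points: mappings and semigroups

We can now answer the question raised in the introduction.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$. There exist a nonempty closed convex set $X\subset C[0,1]$ of diameter at most $1$ and a nonexpansive mapping $T:X\to X$ with the following properties.*

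*(i) For each $x\in X$, the closure $E(x)$ of $\{T^nx:n\ge1\}$ is homeomorphic to a circle. In particular, every orbit converges to a compact set.*

*(ii) For all $x,z\in X$ and all integers $p\ge1$,*

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^n\|T^{pi}x-z\|\ge1-\epsilon.\tag{4.1}$$

*In particular, $T$ has no fixed point and no periodic point.*

*(iii) Let $x_0\in X$ and $\{\gamma_n\}_{n=0}^\infty\subset(0,\infty)$. All the sequences in $X$ which start at $x_0$ and satisfy (2.5) converge to compact sets if and only if $\sum\gamma_n<\infty$.*

*Proof.* Apply Theorem 3.1 to the group $G$ of complex numbers of modulus one. Choose $g_0\in G$ which is not a root of unity, and define

$$Tx=g_0(Px),\quad x\in X,\tag{4.2}$$

where the right-hand side refers to the action of $G$ on $R$. This mapping is nonexpansive, and $T^nx=g_0^n(Px)$ for $n\ge1$.

The powers of $g_0$ are dense in $G$, so $E(x)$ is the $G$-orbit of $Px$. By (3.1), the stabilizer of $Px$ is a proper closed subgroup of $G$, and hence finite. The orbit is homeomorphic to the quotient of $G$ by this subgroup, which proves (i).

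By Weyl's theorem, the sequence $\{g_0^{pi}\}_{i\ge1}$ is equidistributed in $G$. The limit in (4.1) therefore exists and equals $\int_G\|g(Px)-z\|\,d\lambda(g)$. Thus (4.1) follows from (3.1). Taking $z=x$, we see that $T^px\ne x$.

If $\sum\gamma_n<\infty$, every sequence satisfying (2.5) converges to a compact set, by (i) and [3, Theorem 2.1]. If $\sum\gamma_n=\infty$, Theorem 2.2 shows that some such sequence starting at $x_0$ does not, because $T$ has no fixed point. $\square$

For this mapping, averaging destroys compactness. By Ishikawa's theorem [10], the iterates $x_{n+1}=(x_n+Tx_n)/2$ satisfy $\|x_n-Tx_n\|\to0$. Hence they have no convergent subsequence, whatever the initial point. By contrast, equidistribution shows that the Cesàro means of every orbit of $T$ converge in norm.

The example carries over to one-parameter semigroups.

**Corollary 4.2.** *There is a strongly continuous semigroup $\{S(t)\}_{t\ge0}$ of nonexpansive self-mappings of a nonempty, bounded, closed, and convex subset of a separable Banach space, with $S(0)$ the identity, which has no stationary point although all its trajectories are relatively compact.*

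*Proof.* Take $X$ and $T$ from Theorem 4.1. Let $\mathcal X$ be the set of all $X$-valued elements of the Bochner space $L^1([0,1);C[0,1])$. It is bounded, closed, and convex. Extend each $\varphi\in\mathcal X$ to $[0,\infty)$ by the rule $\varphi(s+1)=T\varphi(s)$, and put
$$(S(t)\varphi)(s)=\varphi(s+t),\quad0\le s<1.$$
This defines a semigroup of nonexpansive mappings. It is strongly continuous because translation is continuous in $L^1$.

If $\varphi$ takes finitely many values, then $\{S(n)\varphi:n=0,1,\dots\}$ is relatively compact by Theorem 4.1(i). So is the whole trajectory of $\varphi$, since $(t,\psi)\mapsto S(t)\psi$ is continuous on $[0,1]\times\mathcal X$. Such functions are dense in $\mathcal X$, so by nonexpansiveness every trajectory is totally bounded. Finally, $S(1)\varphi=T\circ\varphi\ne\varphi$ for every $\varphi\in\mathcal X$. $\square$

We leave two questions open. We do not know whether a fixed point free nonexpansive mapping with relatively compact orbits can be defined on an entire Banach space; by Theorem 2.1(b), that space could be neither $c_0$ nor $C[0,1]$. Nor do we know whether such a mapping can be an isometry of a closed convex set.
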